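# Stable tensor trains with diagonal cores from approximately low-rank unfoldings

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that every unfolding of a d-dimensional tensor A, for every splitting of its modes into two groups, lies within ε of a matrix of rank r. We prove that, for any fixed γ > 0, A lies within (√2+γ)ε + δ‖A‖ of a tensor train with complex diagonal cores of size exp(O(log²(r/δ) log(1/δ))), in which no rank-one term is larger than A. These bounds depend neither on d nor on the mode sizes. The constant √2 is optimal, and with terms so bounded the size cannot be polynomial in r. With √6 in place of √2+γ, a randomized recompression algorithm attains the bound in mean square, in time polynomial in the sizes of the input and output trains.

## 1. Introduction

We show that approximate unfolding ranks control the size of a stable canonical approximation, uniformly in the dimension. The tensor-train (TT) decomposition of Oseledets [1] has the matrix form

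$$A(i_1,\dots,i_d)=G_1^{(i_1)}G_2^{(i_2)}\cdots G_d^{(i_d)},\tag{1}$$

with $G_k^{(i_k)}$ of size $r_{k-1}\times r_k$ and $r_0=r_d=1$. The main theorem of [1] says that $r_k$ can be taken equal to the rank of the unfolding that separates the first k modes from the others. If these unfoldings are only ε-close to rank r, the TT-SVD algorithm gives ranks r and error $\sqrt{d-1}\,\varepsilon$ [2]. The cores are dense and tied to one order of the modes.

When the inner matrices in (1) are diagonal, one obtains the canonical decomposition

$$B=\sum_{s=1}^R u_{1,s}\otimes\cdots\otimes u_{d,s}.\tag{2}$$

It has dnR parameters, where n is the largest mode size, and it is a tensor train in every order of the modes at once. However, its terms may diverge while their sum converges [3], and [1] singles out the lack of a recompression algorithm as its main weakness. We obtain (2), with bounded terms and an algorithm, from a hypothesis on unfoldings alone.

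The closest earlier results are the following.

- The truncated higher-order SVD [4] gives (2) with $r^{d-1}$ terms and error $\sqrt d\,\varepsilon$. The bicriteria algorithms of Song, Woodruff and Zhong [5] reach relative error, also with a rank exponential in d.
- Cedillo Vayson de Pradenne and Cotler [6] approach the best TT error with a rank overhead independent of d. Their cores are dense.
- For symmetric tensors of border rank r, exact decompositions with $d\,4^r$ terms [7] and $d\,r^{10\sqrt r}$ terms [8] are known. These statements do not cover approximate unfolding ranks, and they do not bound the terms.
- Sparse approximation is standard once the sum of the norms of the terms is assumed bounded [9]; see [10] for learning algorithms under such an assumption. Here this bound is the thing to be proved.

## 2. Estimating the ranks

Tensors are complex, and ‖·‖ is the Frobenius norm. For a set I of modes, $A_I$ is the unfolding whose rows are indexed by the modes in I. Put

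$$\varepsilon_r(A)=\max_{I\subseteq\{1,\dots,d\}}\ \min_{\operatorname{rank}X\le r}\|A_I-X\| .$$

We call an approximation (2) of A *stable* if each of its R terms has norm at most ‖A‖. Throughout, r ≥ 2 is an integer and 0 < δ ≤ 1/2.

**Theorem 1.** *For every γ > 0 there is a constant $C_\gamma$ such that every tensor A has a stable approximation (2) with*

$$\|A-B\|\le(\sqrt2+\gamma)\,\varepsilon_r(A)+\delta\|A\|,\qquad R\le\exp\big(C_\gamma\log^2(r/\delta)\log(1/\delta)\big).$$

For fixed γ and δ this gives $R=r^{O(\log r)}$, whatever d and n are.

In the next theorem arithmetic is exact, and SVDs and sampling from explicit distributions have polynomial cost.

**Theorem 2.** *There is a randomized algorithm that, given r, δ and a tensor A in the form (1) with ranks at most $\bar r$, returns a stable approximation (2) with*

$$\big(\mathbb E\|A-B\|^2\big)^{1/2}\le\sqrt6\,\varepsilon_r(A)+\delta\|A\|,\qquad R\le\exp\big(C\log^2(r/\delta)\log(1/\delta)\big).$$

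*Here C is an absolute constant. The number of operations is polynomial in d, n, $\bar r$ and the bound on R.*

All unfoldings of a tensor of canonical rank r have rank at most r. Hence $\varepsilon_r(A)$ is at most the infimum of the errors of canonical approximations of rank r, and Theorem 2 competes with this infimum even when it is not attained.

**Theorem 3.**

*(a) Theorem 1 fails if √2+γ is replaced by a constant smaller than √2, for any bound on R that depends only on r and δ.*

*(b) For $r=2^m$ there is a tensor with $\varepsilon_r(A)=0$ for which every stable approximation with error at most ‖A‖/2 has $R\ge\frac12\sqrt{m!}=r^{(1/2-o(1))\log_2\log_2r}$.*

*(c) There is a real tensor with $\varepsilon_2(A)=0$ for which every stable approximation with real factors and error at most ‖A‖/2 has $R\ge2^{(d-3)/2}$.*

The proof of Theorem 2 contracts a random half of the modes with suitable random vectors. The remaining tensor is shown to differ from a rank-one tensor in only a few modes at a time, and such a tensor is easy to approximate. Sampling then recovers A from these approximations. Theorem 1 is deduced from Theorem 2.

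## 3. Basic operations: contraction and truncation

For a matrix X, let $\|X\|_q$ be the Schatten norm and $\|X\|_{(r)}$ the sum of the r largest singular values. For a tensor ψ, let $\rho_I(\psi)=\psi_I\psi_I^*$. The Gram matrices of complementary sets have the same nonzero eigenvalues. The squared distance from $\psi_I$ to the matrices of rank at most r is $\|\psi\|^2-\|\rho_I(\psi)\|_{(r)}$.

### 3.1. Random contraction

Fix an integer M ≥ 64. Define a *random cut* as follows. Give each mode an independent uniform colour out of M. Select each colour independently with probability 1/2, and let I consist of the modes with selected colours. Given the fraction b of selected colours, the modes lie in I independently with probability b. Also $\mathbb E|b-\frac12|\le1/(2\sqrt M)\le1/16$.

With $q=1+1/\log_2r$, define for a unit tensor ψ

$$\tau(\psi)=1-\mathbb E_I\|\rho_I(\psi)\|_{(r)},\qquad \Phi(\psi)=\mathbb E_I\|\rho_I(\psi)\|_q^2 .$$

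Both lie in [0,1], and $\tau(\psi)\le\varepsilon_r(\psi)^2$.

A *measurement* of mode k is a finite family of matrices $K_o$ acting on that mode with $\sum_oK_o^*K_o=\mathrm{Id}$. It replaces ψ by $\psi'=K_o\psi/\|K_o\psi\|$ with probability $\|K_o\psi\|^2$. If the $K_o$ are rows, the mode acquires size one and is called *deleted*. Contraction with the vectors of an orthonormal basis is an example. For every measurement,

$$\mathbb E\rho_I(\psi')=\rho_I(\psi)\qquad\text{if }k\notin I.\tag{3}$$

One side of every cut avoids k. By convexity of norms we therefore have, as in [11],

$$\mathbb E\tau(\psi')\le\tau(\psi),\qquad\mathbb E\Phi(\psi')\ge\Phi(\psi).\tag{4}$$

We need a quantitative form of the second inequality. For 1 ≤ q ≤ 2, Ball, Carlen and Lieb [12] proved

$$\tfrac12\big(\|X+Y\|_q^2+\|X-Y\|_q^2\big)\ge\|X\|_q^2+(q-1)\|Y\|_q^2 .$$

Hence $s\mapsto\|X+s\Delta\|_q^2-(q-1)s^2\|\Delta\|_q^2$ is convex. If ℓ is a subgradient of $\|\cdot\|_q^2$ at X, it follows that $\|X+\Delta\|_q^2\ge\|X\|_q^2+\ell(\Delta)+(q-1)\|\Delta\|_q^2$. Hölder's inequality gives $\|\Delta\|_{(r)}\le r^{1-1/q}\|\Delta\|_q\le2\|\Delta\|_q$. So for a random Δ with mean zero,

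$$\mathbb E\|X+\Delta\|_q^2\ge\|X\|_q^2+\tfrac{q-1}4\,\mathbb E\|\Delta\|_{(r)}^2.\tag{5}$$

Let $\mu_k(\psi)$ be one minus the largest eigenvalue of $\rho_{\{k\}}(\psi)$, and put $\kappa=1/(1152\log_2r)$.

Conditioning on random sites until a bounded potential stops changing is the idea behind correlation rounding [13] and its quantum version [14]. The point of the next lemma is that the gain does not depend on the mode size and requires only approximately low rank.

**Lemma 1.** *There is a measurement deleting mode k, determined by $\rho_{\{k\}}(\psi)$, such that τ(ψ) ≤ 1/2 implies*

$$\mathbb E\Phi(\psi')\ge\Phi(\psi)+\kappa\,\mu_k(\psi).$$

*Proof.* By (4) we may assume $\mu_k>0$. Split an orthonormal eigenbasis of $\rho_{\{k\}}$ into two groups whose eigenvalues have sums α and β with $\alpha\beta\ge2\mu_k/9$. If the largest eigenvalue is at least 1/3, it can form one group. Otherwise some group has sum in [1/3, 2/3].

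First send each eigenvector to $\pm e_1$ or $\pm e_2$ in $\mathbb C^2$, according to its group, with independent uniform signs. The slices of ψ in the eigenbasis are orthogonal, so this is a measurement with equally likely outcomes. It produces

$$\psi^\circ=\sqrt\alpha\,e_1\otimes X+\sqrt\beta\,e_2\otimes Y$$

with X and Y orthonormal. Then perform one of the following two measurements, each with probability 1/2:

- return X or Y, with probabilities α and β;
- return $\sqrt\alpha X+\omega\sqrt\beta Y$, with ω uniform in {±1, ±i}.

Fix a splitting J, J′ of the other modes, and view X and Y as matrices with rows J and columns J′. The first measurement changes $\rho_{J'}$ by a matrix Δ with

$$\mathbb E\|\Delta\|_{(r)}^2=\alpha\beta\|X^*X-Y^*Y\|_{(r)}^2 .$$

The second changes $\rho_J$ by $\Delta=\sqrt{\alpha\beta}(\bar\omega XY^*+\omega YX^*)$. Since $\mathbb E\,\omega\Delta=\sqrt{\alpha\beta}XY^*$, in this case

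$$\mathbb E\|\Delta\|_{(r)}^2\ge\alpha\beta\|XY^*\|_{(r)}^2 .$$

We claim that

$$\|XY^*\|_{(r)}+\|X^*X-Y^*Y\|_{(r)}\ge w:=\max\big(\|X^*X\|_{(r)},\|Y^*Y\|_{(r)}\big).\tag{6}$$

By symmetry, suppose that X attains the maximum. Let P and Q project onto its r leading left and right singular vectors (all of them if there are fewer), so that PX = XQ. Put $S=QX^*XQ$ and $S'=QY^*YQ$. The polar decomposition and the Powers–Størmer inequality $\|\sqrt S-\sqrt{S'}\|_2^2\le\|S-S'\|_1$ [15] give

$$\|XY^*\|_{(r)}\ge\|PXY^*\|_1=\|\sqrt S\sqrt{S'}\|_1\ge\tfrac12\big(\operatorname{tr}S+\operatorname{tr}S'-\|S-S'\|_1\big)\ge\operatorname{tr}S-\|S-S'\|_1 .$$

Here $\operatorname{tr}S=w$ and $\|S-S'\|_1\le\|X^*X-Y^*Y\|_{(r)}$. This proves (6).

Given b, J and J′, mode k joins either side with probability at least min(b, 1−b). By (5) and (6), the conditional expected gain from $\psi^\circ$ to ψ′ is at least

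$$\tfrac{q-1}{16}\,\alpha\beta\,\min(b,1-b)\,w^2 .$$

By the triangle inequality, w is at least $\|\rho_J(\psi^\circ)\|_{(r)}$ and at least $\|\rho_{J'}(\psi^\circ)\|_{(r)}$. Averaging over the cut and the signs, we get $\mathbb Ew\ge1-\mathbb E\tau(\psi^\circ)\ge1/2$. As w ≤ 1,

$$\mathbb E\big[\min(b,1-b)w^2\big]\ge\tfrac12\mathbb Ew^2-\mathbb E|b-\tfrac12|\ge\tfrac1{16}.$$

The gain is thus at least $(q-1)\alpha\beta/256\ge\kappa\mu_k$. By (4), the step from ψ to $\psi^\circ$ loses nothing on average. ∎

### 3.2. Truncation

The next lemma bounds the error of a truncated higher-order SVD by an average of unfolding errors, in place of their sum.

**Lemma 2.** *Let the modes of a tensor ξ be divided into M classes, for any M ≥ 1. Let $\tau^\circ(\xi)$ be the mean, over the $2^M$ unions I of classes, of the squared distance from $\xi_I$ to rank r. Let $\rho_c$ be the Gram matrix of class c. Let $\Pi_c$ be an orthogonal projector acting on that class such that $(1-\Pi_c)\rho_c(1-\Pi_c)$ has spectral norm at most 1/r′. Then*

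$$\|\xi-\Pi_1\cdots\Pi_M\xi\|^2\le2\tau^\circ(\xi)+Mr^2/r' .$$

*Proof.* The error is the orthogonal sum of the tensors $\xi_c=\Pi_1\cdots\Pi_{c-1}(1-\Pi_c)\xi$. Splitting a tensor by $\Pi_c$ and $1-\Pi_c$ splits additively the Gram matrix of any set that avoids class c. The triangle inequality for $\|\cdot\|_{(r)}$, applied for c = 1, …, M in turn, gives $\sum_c\tau^\circ(\xi_c)\le\tau^\circ(\xi)$.

Fix c and split the other classes into J and J′. Let P and P′ project onto r leading eigenvectors of $\rho_J(\xi_c)$ and $\rho_{J'}(\xi_c)$. They commute, so $P+P'\le1+P\otimes P'$. The Gram matrix of $\xi_c$ on class c has spectral norm at most 1/r′, and hence so does the one on J ∪ J′. Since $P\otimes P'$ has rank at most r²,

$$\|\rho_J(\xi_c)\|_{(r)}+\|\rho_{J'}(\xi_c)\|_{(r)}\le\|\xi_c\|^2+r^2/r' .$$

Class c is equally likely to join J or J′. Therefore $\|\xi_c\|^2\le2\tau^\circ(\xi_c)+r^2/r'$, and it remains to sum over c. ∎

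## 4. Recompression in the canonical format

Normalize ‖A‖ = 1 and write $\varepsilon=\varepsilon_r(A)$. By appending a mode of size one we may take d even. In §§4.1–4.3 the parameters are

$$\eta=(\delta/9)^4,\qquad t=\lceil\log_2(1/\eta)\rceil,\qquad h=\lceil64/\kappa+4\ln(t/\eta)\rceil,\qquad j=16th,$$

$$M=\lceil j^2/\eta\rceil,\qquad r'=\lceil Mr^2/\eta\rceil,\qquad N=\lceil r/\eta\rceil .$$

The nuclear norm $\|\cdot\|_*$ of a tensor is the least sum of the norms of the terms in a decomposition into rank-one tensors.

### 4.1. Contracting half of the modes

Order the modes uniformly at random. Let H be the first half and H′ the second. Put $m=\lfloor d/(4t)\rfloor$. Starting from ψ = A, perform at most t rounds of the following two steps.

1. While $\sum_k\mu_k(\psi)>th/2$, delete the next mode by Lemma 1. Do this at most m times.
2. For every undeleted mode k, fix a leading unit eigenvector $p_k$ of $\rho_{\{k\}}(\psi)$. Measure the next m modes, each in an orthonormal basis containing its $p_k$. If at most h outcomes differ from the corresponding $p_k$, *accept* and end the rounds.

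The rounds use at most 2mt ≤ d/2 modes. Afterwards, delete the rest of H by measurements in the standard bases. If d ≤ 2j, skip the rounds, choose the $p_k$ arbitrarily, and count the run as accepted.

The output is a unit tensor χ on H′, together with the last chosen vectors $p_k$, k ∈ H′. By (3), for every fixed order,

$$\mathbb E\,\chi\chi^*=\rho_{H'}(A).\tag{7}$$

Split each mode space as $\mathbb Cp_k\oplus p_k^\perp$. This gives an orthogonal expansion $\chi=\sum_E\chi^E$, where E is the set of modes in which $p_k^\perp$ is taken. Call the run *good* if every tensor it meets, initially and after each deletion, has τ ≤ 1/2.

**Lemma 3.** *With expectations taken over the order and the outcomes,*

$$\mathbb P(\text{not good})+2\,\mathbb E\big[1_{\rm good}\,\tau(\chi)\big]\le2\varepsilon^2,\qquad \mathbb E\Big[1_{\rm good}\sum_{|E|>j}\|\chi^E\|^2\Big]\le2\eta .$$

*Proof.* By (4), τ is a supermartingale with initial value at most ε². Stopping it when it first exceeds 1/2 gives the first inequality.

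The second inequality is trivial for d ≤ 2j. Let d > 2j, so that m ≥ d/(8t). Reveal the order one mode at a time. The next mode is then always uniform among the undeleted ones.

Condition on the history before a round. Call a deletion in step 1 *productive* if it starts from a tensor with τ ≤ 1/2. By Lemma 1, such a deletion raises Φ by at least κth/(2d) on average. No deletion lowers Φ on average, and 0 ≤ Φ ≤ 1. So the expected number of productive deletions is at most 2d/(κth). The probability that the round has m of them is at most 16/(κh) ≤ 1/4.

If the round meets only tensors with τ ≤ 1/2 and has fewer than m productive deletions, then step 2 starts with $\sum_k\mu_k\le th/2$. Whenever it starts in this way, the expected number of differing outcomes is at most $m(th/2)/(d/2)\le h/4$, so the round fails to accept with probability at most 1/4. Altogether, the run is good and never accepts with probability at most $2^{-t}\le\eta$.

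Now condition on the history before step 2 of a given round, and expand the current tensor as $\psi=\sum_E\psi^E$. Let T be the set of the m tested modes. By (3), acceptance in this round contributes

$$\sum_E\|\psi^E\|^2\;\mathbb P\big(|E\cap T|\le h,\ |E\cap H'|>j\big)$$

to the expectation of $\sum_{|E|>j}\|\chi^E\|^2$, where the probability is over the remaining order. If |E| > j, then |E ∩ T| is hypergeometric with mean at least jm/d ≥ 2h. The Chernoff bound holds for sampling without replacement [16], so this probability is at most $e^{-h/4}$. All rounds together contribute at most $te^{-h/4}\le\eta$. ∎

### 4.2. Approximating the contracted tensor

Colour the modes of H′ with M colours, independently of the run, as in colour coding [17]. Let G be the orthogonal projector that keeps $\chi^E$ when |E| ≤ j and the modes of E have distinct colours. Put ξ = Gχ.

For a colour c, let $p^{(c)}$ be the tensor product of the vectors $p_k$ of that colour. Let $V_c$ be the space spanned by the products in which exactly one factor $p_k$ is replaced by a vector of $p_k^\perp$. Then ξ lies in $\bigotimes_c(\mathbb Cp^{(c)}\oplus V_c)$.

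Compress the Gram matrix $\rho_c(\xi)$ to $V_c$. Let $F_c\subseteq V_c$ be spanned by r′ leading eigenvectors of the compression, or by all of them if there are fewer. Let $\Pi_c$ project onto $\mathbb Cp^{(c)}\oplus F_c$, and set

$$\tilde\chi=\Pi_1\cdots\Pi_MG\chi .$$

**Lemma 4.** *We have $\mathbb E\|\chi-\tilde\chi\|^2\le2\varepsilon^2+10\sqrt\eta$. Moreover, $\|\tilde\chi\|\le1$ and $\|\tilde\chi\|_*\le\Lambda:=(3(Mr'+1))^{j/2}$ always hold.*

*Proof.* Each $\Pi_c$ preserves the number of modes of E in every colour, so it commutes with G. Thus $\tilde\chi$ is an orthogonal projection of χ, and both $\|\tilde\chi\|$ and $\|\chi-\tilde\chi\|$ are at most 1.

Put $a=\|\chi-\xi\|^2$. Lemma 2 applies to ξ, because the discarded eigenvalues are at most 1/r′. The distance to rank r is 1-Lipschitz and is at most 1 here, so $\tau^\circ(\xi)\le\tau^\circ(\chi)+2\sqrt a$. Hence

$$\|\chi-\tilde\chi\|^2=a+\|\xi-\tilde\chi\|^2\le2\tau^\circ(\chi)+5\sqrt a+\eta .$$

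The mean of $\tau^\circ(\chi)$ over the colouring is τ(χ). A set of at most j modes repeats a colour with probability at most $j^2/M\le\eta$, so Lemma 3 gives $\mathbb E[1_{\rm good}\,a]\le3\eta$. Use the displayed bound on good runs and the bound 1 on the others. By Lemma 3, the expected squared error is at most $2\varepsilon^2+5\sqrt{3\eta}+\eta\le2\varepsilon^2+10\sqrt\eta$.

A unit vector of $V_c$ is described by vectors $w_k\perp p_k$ with $\sum_k\|w_k\|^2=1$. It equals

$$\mathbb E_\omega\ \bar\omega\bigotimes_k(p_k+\omega w_k),\tag{8}$$

where ω is a uniform (d+1)-th root of unity. Each product in (8) has squared norm $\prod_k(1+\|w_k\|^2)<3$.

Choose orthonormal bases of the $F_c$. Then $\tilde\chi$ is a combination of at most $(Mr'+1)^j$ orthonormal *basic tensors*. Each has a basis vector of $F_c$ in at most j colours and $p^{(c)}$ in the others. By (8), its nuclear norm is at most $3^{j/2}$. The Cauchy–Schwarz inequality gives $\|\tilde\chi\|_*\le\Lambda$. ∎

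### 4.3. Proof of Theorem 2

*Sampling a subspace.* We adapt the sampling argument of Frieze, Kannan and Vempala [18] to inexact samples. Keep the order fixed and generate N independent pairs $(\chi_i,\tilde\chi_i)$. Let Z be the matrix with columns $\tilde\chi_i/\sqrt N$. Let P′ project onto its left singular vectors with singular values at least $N^{-1/2}$.

Write the SVD of A across H, H′ as $A=\sum_\alpha\sigma_\alpha y_\alpha\otimes x_\alpha$, with positive decreasing $\sigma_\alpha$. Put $c_\alpha=\chi^*x_\alpha/\sigma_\alpha$. By (7), these random variables are orthonormal and $\mathbb E\,c_\alpha\chi=\sigma_\alpha x_\alpha$. Let $c_{\alpha,i}$ be their values in the i-th sample, and define

$$z_\alpha=\frac1N\sum_{i=1}^Nc_{\alpha,i}\tilde\chi_i,\qquad\hat A=\sum_{\alpha\le r}y_\alpha\otimes z_\alpha .$$

Bessel's inequality gives $\sum_\alpha\|\sigma_\alpha x_\alpha-\mathbb Ez_\alpha\|^2\le\mathbb E\|\chi-\tilde\chi\|^2$. Each $z_\alpha$ has variance at most 1/N, and $\sum_{\alpha>r}\sigma_\alpha^2\le\varepsilon^2$. Averaging also over the order and using Lemma 4, we obtain

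$$\mathbb E\|A-\hat A\|^2\le\varepsilon^2+(2\varepsilon^2+10\sqrt\eta)+r/N\le3\varepsilon^2+11\sqrt\eta .$$

Each $z_\alpha$ is the image under Z of a vector with mean squared norm 1. So $\mathbb E\|(1-P')\hat A\|^2\le r/N\le\eta$, and

$$\big(\mathbb E\|(1-P')A\|^2\big)^{1/2}\le\sqrt3\,\varepsilon+5\eta^{1/4}.$$

The reversed order gives a projector P on H with the same bound. Put $B_0=(P\otimes P')A$. Since $\|A-B_0\|^2\le\|(1-P)A\|^2+\|(1-P')A\|^2$, the root mean square error of $B_0$ is at most $\sqrt6\,\varepsilon+8\eta^{1/4}$.

*Sampling the terms.* Each retained singular vector has the form Zv/σ with ‖v‖ = 1 and $\sigma\ge N^{-1/2}$. Its nuclear norm is therefore at most $\Lambda\sqrt N$. The tensor $B_0$ is a combination of at most N² orthonormal products of two such vectors, so

$$\|B_0\|_*\le\Gamma:=N^2\Lambda^2 .$$

Thus $B_0$ is the mean of a random rank-one tensor of norm at most Γ. Following Maurey [9], let B be the average of $R=\lceil\Gamma^2/\eta\rceil$ independent copies. Each term of B has norm at most Γ/R ≤ 1, and $\mathbb E\|B-B_0\|^2\le\eta$.

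The root mean square error of B is at most $\sqrt6\,\varepsilon+9\eta^{1/4}=\sqrt6\,\varepsilon+\delta$. The bound on R follows from $j=O(\log(r/\delta)\log(1/\delta))$ and $\log(Mr')=O(\log(r/\delta))$.

*Cost.* Keep all trains in the original order of the modes. A measurement changes one core and increases no rank. The matrices $\rho_{\{k\}}$ are found by ordinary TT contractions.

Applying G multiplies the ranks by at most $(M+1)^j\le R$, because it suffices to remember which colours have already occurred in E. The compression of $\rho_c(\xi)$ to $V_c$ has order at most dn, and each of its entries is one TT contraction.

Basic tensors have TT ranks at most $2^j$. So the coefficients of the $\tilde\chi_i$, the N × N matrix $Z^*Z$ and the coefficients of $B_0$ are obtained from polynomially many scalar products of trains of polynomial size.

To draw a term of B, choose a summand at each level of these explicit expansions with probability proportional to the modulus of its coefficient, rescale it, and use (8). The total cost is polynomial in d, n, $\bar r$ and R. ∎

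### 4.4. Proof of Theorem 1

We first replace A by a tensor with much smaller unfolding errors, using an energy increment argument of the kind found in regularity lemmas [19]. Assume γ ≤ 1 and choose new parameters

$$g=\lceil12/\gamma^2\rceil,\quad\eta=(\delta/6)^2,\quad r'=\lceil2^gr^2/\eta\rceil,\quad\Gamma=(r')^{2^{g-1}},\quad D=2\varepsilon^2+\eta .$$

For a partition $\mathcal P$ of the modes, regard each class as a single mode. Let $\mathcal C(\mathcal P)$ be the ball of radius Γ in the corresponding nuclear norm. It is closed and convex, and it shrinks when $\mathcal P$ is refined. Let $Y_{\mathcal P}$ be its point nearest to A. Since $0\in\mathcal C(\mathcal P)$, we have $\|Y_{\mathcal P}\|\le1$.

Suppose that $\mathcal P$ has at most $2^g$ classes. Project A onto r′ leading eigenvectors of the Gram matrix of each class. The result belongs to $\mathcal C(\mathcal P)$ by the Cauchy–Schwarz inequality, so Lemma 2 gives

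$$\|A-Y_{\mathcal P}\|^2\le D.\tag{9}$$

Let $\mathcal P\vee I$ be the partition obtained by splitting every class by the set I. The projection inequality for convex sets gives

$$\|A-Y_{\mathcal P\vee I}\|^2\ge\|A-Y_{\mathcal P}\|^2+\|Y_{\mathcal P}-Y_{\mathcal P\vee I}\|^2 .$$

Start with one class, and refine whenever the last term exceeds D/g for some I. By (9), this cannot happen g times. We arrive at $Y=Y_{\mathcal P}$ with $\|A-Y\|^2\le D$ and $\|Y-Y_{\mathcal P\vee I}\|^2\le D/g$ for all I.

The unfolding of $Y_{\mathcal P\vee I}$ along I has nuclear norm at most Γ. It is therefore within $\sqrt\eta$ of a matrix of rank $\hat r=\lceil\Gamma^2/\eta\rceil$. Hence $\varepsilon_{\hat r}(Y)\le\sqrt{D/g}+\sqrt\eta$.

Apply Theorem 2 to Y, with parameters $\hat r$ and $\sqrt\eta$. Its terms have norm at most ‖Y‖ ≤ 1, and some outcome B satisfies

$$\|A-B\|\le\sqrt D\,\big(1+\sqrt{6/g}\big)+(\sqrt6+1)\sqrt\eta\le(\sqrt2+\gamma)\varepsilon+\delta .$$

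Since $\log\hat r=O_\gamma(\log(r/\delta))$, the number of terms is as claimed. ∎

## 5. Comparison of the formats

We first establish the limits of the stable canonical format.

*Proof of Theorem 3.* Suppose that ‖A‖ = 1 and $|\langle A,z\rangle|\le\sigma$ for all admissible unit rank-one tensors z. Then every stable approximation satisfies

$$\|A-B\|\ge1-R\sigma.\tag{10}$$

(a) Let every mode have the basis $e_0,\dots,e_m$. Let $\Omega_{kl}$ equal $m^{-1/2}\sum_{i=1}^me_i\otimes e_i$ in modes k and l, and $e_0$ in the other modes. These tensors are orthonormal. Put $A=\binom d2^{-1/2}\sum_{k<l}\Omega_{kl}$.

For any I, the terms whose pair is not separated by I add up to an unfolding of rank at most 2. At most d²/4 pairs are separated, so $\varepsilon_2(A)^2\le d/(2d-2)$. We may take $\sigma=d/\sqrt m$. Letting m and then d tend to infinity in (10), we see that an error bound $c\,\varepsilon_2(A)+\delta$ forces $c\ge\sqrt2(1-\delta)$. Here δ is arbitrarily small.

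(b) Let A be the m × m determinant, regarded as a multilinear form in the rows and divided by $\sqrt{m!}$. By the Laplace expansion, $\operatorname{rank}A_I\le\binom m{|I|}\le2^m$. Hadamard's inequality gives $\sigma=1/\sqrt{m!}$, and (10) applies. This use of the determinant is known from work on the nuclear norm [20].

(c) Take the classical example $A=2^{-(d-1)/2}\operatorname{Re}(e_1+ie_2)^{\otimes d}$. It has norm 1 and complex rank at most 2. For real unit rank-one tensors we may take $\sigma=2^{-(d-1)/2}$, and (10) applies. ∎

Table 1 compares the guarantees for a unit tensor with $\varepsilon_r(A)\le\varepsilon$, for fixed γ and δ.

| | TT-SVD [1, 2] | Higher-order SVD [4] in the form (2) | Theorem 1 |
|---|---|---|---|
| Unfoldings used | first k modes | single modes | all |
| Cores | dense | diagonal | diagonal |
| Order of the modes | fixed | any | any |
| Rank | $r$ | $r^{d-1}$ | $r^{O(\log r)}$ |
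| Number of parameters | $O(dnr^2)$ | $dnr^{d-1}$ | $dn\,r^{O(\log r)}$ |
| Error | $\sqrt{d-1}\,\varepsilon$ | $\sqrt d\,\varepsilon$ | $(\sqrt2+\gamma)\varepsilon+\delta$ |

Table 1: Guarantees obtained from approximate unfolding ranks.

Our constants are large, and no claim of practical speed is made. For fixed accuracy, the worst-case stable rank lies between $r^{\Omega(\log\log r)}$ and $r^{O(\log r)}$. We do not determine it exactly.
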